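# Nonnegative Sparse PCA with Optimal Guarantees for Every Spectral Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the best polynomial-time approximation ratio for the nonnegative $k$-sparse principal component of an $n\times n$ positive semidefinite (PSD) matrix, for every fixed density $c=k/n$ and every eigenvalue decay law $\lambda_i\le f(i)\lambda_1$. The ratio is the value of an explicit extremal problem, and it depends on $f$ only through $f(2)$ and $\lim f$. One algorithm attains it up to any $\epsilon$ and certifies its own answer. Under the Exponential Time Hypothesis (ETH), no polynomial-time algorithm does better.

It follows that for $c<1$ an approximation scheme exists exactly when $f\to0$, while for $c=1$ one exists exactly when $\lim f\le1/2$. With no spectral assumption, the optimal ratio is $1/2$ for every $c\ge1/2$. For all sufficiently small $c$ it equals the second moment of the upper $c$-tail of a Gaussian. The algorithm and the matching hardness also hold for a general class of permutation-invariant constraints.

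## 1. Introduction

Let $A$ be an $n\times n$ PSD matrix with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. Nonnegative sparse PCA asks for
$$\mathsf{OPT}=\max_{x\in\mathbb S^n_k}x^TAx,\qquad \mathbb S^n_k=\{x:\|x\|_2=1,\ \|x\|_0\le k,\ x\ge0\}.\tag{1}$$
Asteris, Papailiopoulos and Dimakis (2014) solve (1) exactly on the best rank-$d$ approximation of $A$. With $c=k/n$, this gives the ratio
$$\max\Big\{\frac c2,\ \frac1{1+2\lambda_{d+1}/(c\lambda_1)}\Big\}.\tag{2}$$
For constant $c$ they deduce a polynomial-time approximation scheme (PTAS) whenever the eigenvalues decay to zero. This leaves open whether such decay is necessary, and what the best guarantee is for a given spectrum.

**Our Contribution:** We answer both questions in the linear sparsity regime. Fix a rational $c\in(0,1]$. A *decay law* is a nonincreasing $f:\mathbb N\to[0,1]$ with $f(1)=1$. Let $\mathcal A_f$ be the class of PSD matrices with $\lambda_i\le f(i)\lambda_1$ for all $i$. In Section 2.1 we define a number $\rho_c(\beta,\gamma)$, and we prove that
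$$\rho_c\big(f(2),\ \lim_i f(i)\big)$$
is the exact approximation threshold of (1) on $\mathcal A_f$.

Our algorithm is randomized, so ETH will mean that 3-SAT has no randomized algorithm running in time subexponential in the number of variables. Our reduction is deterministic.

**When a PTAS exists.** For $c<1$, the threshold is 1 if and only if $f\to0$. The sufficient condition of Asteris et al. is therefore also necessary. At $c=1$ the threshold is $\min\{1,1/(2\lim f)\}$, so decay by a factor of two is necessary and sufficient.

**Arbitrary matrices.** For $f\equiv1$, the threshold is $1/2$ on the whole range $c\ge1/2$. For all sufficiently small $c$ it is exactly
$$G(c)=c+t\varphi(t),\qquad t=\Phi^{-1}(1-c),$$
where $\varphi,\Phi$ are the Gaussian density and distribution function. This is $(2+o(1))\,c\ln(1/c)$, against $c/2$ in (2). The formula fails just below $c=1/2$.

**Optimal data dependent bounds.** The algorithm also outputs an upper bound on $\mathsf{OPT}$ that certifies the ratio. Since the hardness applies to estimating $\mathsf{OPT}$, no efficiently computable bound has a better guarantee on $\mathcal A_f$.

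**Other constraints.** The same two theorems give the exact threshold, for every decay law, for signed sparse PCA and for $\ell_1$-constrained PCA with or without nonnegativity.

### 1.1. Related Work

Asteris et al. (2014) is the closest work. Han, Li and Li (2026) give another exact algorithm for fixed rank. For signed sparse PCA, Chan, Papailiopoulos and Rubinstein (2016) obtain the ratios $k/n$ and $n^{-1/3}$. They also prove NP-hardness for some constant factor and small-set-expansion hardness for every constant factor. Quantum proofs with nonnegative amplitudes lead to a succinct form of the case $c=1$. Bassirian, Fefferman and Marwaha (2024) prove it hard for some constant gap, and Miyamoto (2026) finds a sharp gap for the two-proof version. Our PTAS at $c=1$ is related to Vavasis's (1992) scheme for quadratic programs with few eigenvalues of the wrong sign. None of these works determines the threshold of (1).

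**Sources of the techniques.** Turning the worst case of a rounding scheme into a hardness result is the method of Raghavendra (2008). Conditioning a relaxation to remove global correlation is due to Barak, Raghavendra and Steurer (2011) and Raghavendra and Tan (2012). Ghoshal and Lee (2023) combine the two for cardinality-constrained constraint satisfaction, with a loss of logarithmic factors. Gaussian rounding for sparse PCA appears in d'Aspremont, Bach and El Ghaoui (2014).

Soundness arguments that force a vector to look Gaussian go back at least to Guruswami et al. (2016). The hidden direction in our instances resembles that of Diakonikolas, Kane and Stewart (2017). We reduce from the problem of Harrow and Montanaro (2013), as Barak et al. (2012) did for the $2\to4$ norm. We use the central limit theorem for Wiener chaos in the manner of De and Servedio (2014).

## 2. Algorithm Overview

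We regard $v\in\mathbb R^n$ as a random variable on a uniform index and write $\|v\|^2=\mathbb Ev^2$. Euclidean norms of coefficient vectors and tensors are written $|\cdot|$. For any $v\in L^2$, set
$$F(v)=\max_{0\le p\le1,\ \mathbb Ep\le c}\mathbb E[p\,v_+^2]=\min_{s\ge0}\big\{cs+\mathbb E(v_+^2-s)_+\big\}.\tag{3}$$
Both expressions give the contribution to $\mathbb Ev_+^2$ of the top $c$-fraction of $v$. The function $F$ has four properties.

- **(F0)** For $v\in\mathbb R^n$, $F(v)=\max_x(x^Tv)_+^2/n$ over feasible $x$, and a maximizer can be found in polynomial time.
- **(F1)** $F(v)$ depends only on the law of $v$. Also $F(av)=a^2F(v)$ for $a\ge0$, and $\sqrt F$ is 1-Lipschitz on $L^2$.
- **(F2)** $\max\{F(v),F(-v)\}\ge\kappa\|v\|^2$ for a constant $\kappa>0$.
- **(F3)** For each $\epsilon>0$ there are $\delta>0$ and continuous functions $\psi_1,\dots,\psi_J$, each with finitely many quadratic pieces, with the following property. Put $\Psi(v)=(\mathbb E\psi_l(v))_{l\le J}$. If $\|v\|,\|v'\|\le2$ and $|\Psi(v)-\Psi(v')|_\infty\le\delta$, then $|F(v)-F(v')|\le\epsilon$.

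Property (F0) is the rank-1 solver of Asteris et al. The first form in (3) gives (F1), and it gives (F2) with $\kappa=c/2$. For (F3), restrict $s$ in the second form to a fine grid in $[0,4/c]$.

Call a family of compact feasible sets, defined for all multiples $n$ of a fixed integer, *regular* if some $F$ satisfies (F0)–(F3). Signed sparse PCA is regular: replace $v_+$ by $|v|$ in (3). So is $\{\|x\|_2\le1,\ \|x\|_1\le\sqrt{cn}\}$, for which
$$\sqrt{F(v)}=\min_{s\ge0}\{s\sqrt c+\|(|v|-s)_+\|\}.$$
Its nonnegative version has $v_+$ in place of $|v|$.

If $A=VV^T/n$, then (F0) gives
$$\mathsf{OPT}=\max_{|z|\le1}F(Vz).\tag{4}$$
Moreover, each unit $z$ yields a feasible $x$ with $x^TAx\ge F(Vz)$. Our algorithm searches for $z$ in a subspace of dimension three, which it chooses as follows.

**Step 1.** *Grow a subspace.* Guess the component of $z$ along the $d$ leading eigenvectors, and solve a relaxation for the first two moments of $z$. Add the directions in which the solution is concentrated, guess again, and repeat.

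**Step 2.** *Average.* Average consecutive solutions to obtain a mean $m$ and a covariance $\Sigma$ of small operator norm.

**Step 3.** *Search.* Draw a Gaussian $\xi$ with covariance proportional to $\Sigma$. Search the span of $m$, $\xi$ and the leading eigendirection.

### 2.1. Approximation Guarantees

Let $\beta,\gamma\in[0,1]$. A *$(\beta,\gamma)$-model* consists of:

- a finite set $\Omega$ with the uniform measure;
- a linear map $U:\mathbb R^2\to L^2(\Omega)$ whose squared singular values are $1$ and at most $\beta$;
- a function $\sigma:\Omega\to[0,\infty)$ with $\|\sigma\|^2\le\gamma$.

Let $g$ be a standard Gaussian independent of $\omega\in\Omega$. Call a random variable $\zeta$ *standardized* if $\mathbb E[\zeta\mid\omega]=0$ and $\mathbb E[\zeta^2\mid\omega]=1$. Define
$$N=\max_{|a|^2+b^2\le1}F(Ua+b\sigma g),\qquad Y=\sup_{\substack{|a|^2+b^2\le1\\ \zeta\text{ standardized}}}F(Ua+b\sigma\zeta),\tag{5}$$
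and
$$\rho(\beta,\gamma)=\inf_{(\beta,\gamma)\text{-models}}N/Y.$$
By (F1) and (F2), $\kappa\le N\le Y\le1$. We write $\rho_c$ when $F$ is given by (3).

Here $U$ represents the few directions that can be enumerated, and $\sigma$ represents variance spread over many directions. An efficient algorithm can give that variance a Gaussian shape. The optimum may give it any shape.

**Theorem 1.** *Fix a regular family, $d\ge1$ and $\epsilon>0$. For any nonzero $n\times n$ PSD matrix $A$ with $n>d$, Alg. 1, run with suitable constant parameters, outputs a feasible $x$ and a number $\mathsf{UB}\ge\mathsf{OPT}$. With probability at least $1-1/n$,*
$$x^TAx\ \ge\ \big(\rho(\lambda_2/\lambda_1,\ \lambda_{d+1}/\lambda_1)-\epsilon\big)\cdot\mathsf{UB}.$$
*The running time is polynomial, with exponent independent of $d$ and $\epsilon$.*

**Theorem 2.** *Fix a regular family and a decay law $f$, and let $\rho=\rho(f(2),\lim f)$. For every $\epsilon>0$, the ratio $\rho-\epsilon$ is achievable on $\mathcal A_f$ in polynomial time. Under ETH, the ratio $\rho+\epsilon$ is not, even for estimating $\mathsf{OPT}$.*

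Extend $G$ by $G(c)=1/2$ for $c\ge1/2$, so that $G(c)=F(g)$ for the function in (3).

**Theorem 3.** *For nonnegative sparse PCA the following hold.*

1. $\rho_1(\beta,\gamma)=\min\{1,1/(2\gamma)\}$.
2. *For $c<1$, $\rho_c(\beta,\gamma)=1$ if and only if $\gamma=0$. For $c\le1/2$,*
$$\frac c{c+(1+c)\gamma}\le\rho_c(\beta,\gamma)\le\frac{c+\gamma G(c)}{c+(1-c)\gamma}.$$
3. *There is $c_0>0$ such that $\rho_c(1,1)=G(c)$ whenever $c\le c_0$ or $c\ge1/2$.*
4. *$\rho_c(1,1)<G(c)$ for all $c<1/2$ sufficiently close to $1/2$.*

As $c\to0$ with $\gamma/c$ fixed, both bounds in part 2 tend to $1/(1+\gamma/c)$. The spectral term in (2) thus has the right form in this limit, and the optimal constant is 1 in place of 2.

The three theorems are proved in Appendices A, B and C.

## 3. Proposed Scheme

Scale so that $\lambda_1=1$. Take $V\in\mathbb R^{n\times n}$ with $VV^T/n=A$ and $V^TV/n=\Lambda=\operatorname{diag}(\lambda_i)$, and let $v_i^T$ be its rows. Then $\|Vz\|\le|z|$. We treat eigenvectors and semidefinite systems as exactly computable. The estimates have constant slack, so exponentially small numerical errors are harmless.

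### 3.1. The relaxation

Fix $\epsilon\in(0,1)$ and take $\Psi,\delta$ from (F3). There is a constant $C$ with $|\psi_l'(y)|\le C(1+|y|)$ almost everywhere. Hence $\Psi$ is Lipschitz on bounded subsets of $L^2$, with constant $2C$ on the unit ball.

Choose a finite set of *targets* $v^\circ$ in the unit ball of $L^2$ such that every $\Psi(v)$ with $\|v\|\le1$ is within $\delta/6$ of some $\Psi(v^\circ)$. The targets depend only on $F$ and $\epsilon$.

Let $\mathcal C\subset\mathbb R^{J+2}$ be the closure of $\{(\mathbb Ey,\mathbb Ey^2,\Psi(y)):y\in L^2\}$. This convex set has a semidefinite description of constant size. To obtain it, cut the line into intervals on which every $\psi_l$ is quadratic, and record the moments $\mu_0,\mu_1,\mu_2$ on each. The closed moment cone of $[a,b]$ is given by
$$\begin{pmatrix}\mu_0&\mu_1\\ \mu_1&\mu_2\end{pmatrix}\succeq0,\qquad (a+b)\mu_1\ge\mu_2+ab\mu_0.$$
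On a half-line, the last inequality becomes $\mu_1\ge a\mu_0$ or $\mu_1\le b\mu_0$ (Karlin & Studden, 1966).

For a subspace $E$ with projector $P_E$, a vector $h\in E$ and a target $v^\circ$, consider the following convex system in $m,M,y_1,\dots,y_n$:
$$\begin{gathered}M\succeq mm^T,\qquad \operatorname{tr}M\le1,\qquad P_Em=h,\qquad P_EMP_E=hh^T,\\ (v_i^Tm,\ v_i^TMv_i,\ y_i)\in\mathcal C\ \ \forall i,\qquad \Big|\tfrac1n\textstyle\sum_iy_i-\Psi(v^\circ)\Big|_\infty\le\delta/3.\end{gathered}\tag{6}$$

### 3.2. Growing the subspace

Let $L$ be a large integer and $\theta=1/(L\sqrt{d+L^3})$. For each target we explore a forest of pairs $(E_j,h_j)$. The roots have $E_0=\operatorname{span}(e_1,\dots,e_d)$ and any $h_0\in E_0$ with coordinates in $\theta\mathbb Z$ and $|h_0|\le1$.

At $(E_j,h_j)$, solve (6), and discard the node if it is infeasible. Otherwise form
$$R_j=M_j-m_jm_j^T+(m_j-h_j)(m_j-h_j)^T.$$
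This matrix is PSD, vanishes on $E_j$, and has trace at most 1. So it has fewer than $L$ eigenvalues above $1/L$. Add the corresponding orthonormal eigenvectors to $E_j$ to obtain $E_{j+1}$. The children are all $h_{j+1}$ of norm at most 1 obtained by adding to $h_j$ a combination of these eigenvectors with coefficients in $\theta\mathbb Z$.

A target is *accepted* if some path has feasible nodes at levels $0,\dots,L^2-1$. All the subspaces have dimension at most $d+L^3$, so the size of the forest is bounded independently of $n$.

**Algorithm 1** Adaptive subspace search

**input** $A$, $d$, $\epsilon$, $L$.

1. Explore the forest of every target. Among the accepted targets, take $v^\circ$ with the largest value $B=F(v^\circ)$, together with an accepting path.
2. Split the path into $L$ blocks of $L$ consecutive levels. Choose a block on which $|h_j|^2$ increases by at most $1/L$.
3. Average the solutions of (6) over that block to obtain $(m,M,y_i)$. Set $\Sigma=M-mm^T$ and $b_0^2=\max\{\operatorname{tr}\Sigma,L^{-1/2}\}$.
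4. Let $\mathcal P$ be a plane through the origin containing $e_1$ and $m$. Draw $\xi\sim\mathcal N(0,\Sigma/b_0^2)$. Run the rank-1 solver on $Vz$ for each $z$ in an $\epsilon$-net of the unit sphere of $\mathcal P+\mathbb R\xi$. Do this $\lceil\log_2n\rceil$ times.

**output** the best $x$ found, and $\mathsf{UB}=B+\epsilon$.

The block in line 2 exists because $|h_j|^2$ is nondecreasing and at most 1.

## 4. Hard Instances from Models

We turn any model into matrices for which it is hard to distinguish value about $Y$ from value about $N$. The source of hardness is the following result.

**Fact 1** (Harrow & Montanaro, 2013). *Assume ETH and fix $\delta>0$. Given a subspace $W\subseteq\mathbb C^\ell\otimes\mathbb C^\ell$, no polynomial-time algorithm distinguishes these cases:*

- *Yes: $W$ contains a unit product vector.*
- *No: $|P_W(y\otimes z)|\le\delta|y||z|$ for all $y,z$.*

This is their hardness theorem for the best separable state problem with perfect completeness, built on the protocol of Aaronson et al. (2009). Their Lemmas 6 and 7 lower the soundness to any constant, and $W$ is the eigenvalue-1 space of the accepting operator. See also Barak, Kothari and Steurer (2017, §1).

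Let $I_j$ be the standard isometry from symmetric $j$-tensors to the $j$th Wiener chaos, the span of the Hermite polynomials of total degree $j$. A *flattening* of a $j$-tensor is the matrix obtained by splitting its indices into two nonempty groups.

**Fact 2** (Nualart & Peccati, 2005; Peccati & Tudor, 2005). *Fix $D$. Consider a sequence of tuples $(S_1,\dots,S_D)$, where $S_j$ is a symmetric $j$-tensor and the dimension may vary. Suppose that $\sum_j|S_j|^2\to s^2$ and that all flattenings tend to zero in operator norm. Then $\sum_jI_j(S_j)$ converges to $\mathcal N(0,s^2)$ in law and in all moments.*

The cited theorems assume that the contractions tend to zero. A contraction has the form $XX^T$ for a flattening $X$, and $|XX^T|\le\|X\|_{\rm op}|X|$. One applies them along subsequences on which each $|S_j|$ converges. Convergence of moments follows from Gaussian hypercontractivity.

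**The construction.** Appendix B supplies three ingredients.

- From $W$ we compute a real Euclidean space $H$ and subspaces $\mathcal T_j\subseteq\operatorname{Sym}^j(H)$. In the Yes case they contain the powers $x^{\otimes j}$ of a unit vector. In the No case all flattenings of their elements are small.
- A near-optimal $\zeta$ in (5) is written as $\sum_{j\ge1}\alpha_jI_j(Q_{\omega,j})$, with unit tensors $Q_{\omega,j}\in\operatorname{Sym}^j(\mathbb R^q)$ and weights $\alpha_j$ that do not depend on $\omega$.
- A multiset $\mathcal X\subset H\otimes\mathbb R^q$ of polynomial size imitates the standard Gaussian measure.

For $a\in\mathbb R^2$ and $T=(T_1,\dots,T_D)\in\bigoplus_j\mathcal T_j$, define
$$v_{a,T}(\omega,\Gamma)=(Ua)(\omega)+\sigma(\omega)\sum_{j=1}^DI_j(T_j\otimes Q_{\omega,j})(\Gamma),\qquad(\omega,\Gamma)\in\Omega\times\mathcal X.\tag{7}$$
Let $V$ be the matrix of $(a,T)\mapsto v_{a,T}$ in an orthonormal basis of the domain. Repeat each row a fixed number of times so that the number $n$ of rows is admissible. The instance is $A=VV^T/n$.

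For Gaussian $\Gamma$, the sum in (7) has variance $|T|^2$ at every $\omega$. A solution therefore cannot move variance between points of $\Omega$, which is why the reduction loses nothing.

## 5. Conclusions

At constant density, the approximability of nonnegative sparse PCA under a decay law is governed by three numbers: $c$, $f(2)$ and $\lim f$. A rank-three search attains the threshold once its subspace is chosen adaptively.

The constants in Alg. 1 are large, and we do not propose it as a practical method. We have not computed $c_0$, and we know no closed form for $\rho_c(1,1)$ between $c_0$ and $1/2$. We also leave open whether P $\ne$ NP suffices for Theorem 2.

## A. Approximation Guarantees

Throughout this appendix, $L$ is sufficiently large in terms of $\epsilon,\delta,C$ and $J$.

**Lemma A.1.** *Some target is accepted, and $B+\epsilon\ge\mathsf{OPT}$.*

*Proof.* Let $z_\star$ attain (4), and take a target with $|\Psi(v^\circ)-\Psi(Vz_\star)|_\infty\le\delta/6$. By (F3), $F(v^\circ)\ge\mathsf{OPT}-\epsilon$.

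Follow the path that rounds each new coordinate of $z_\star$ toward zero, and put $z_j=h_j+(I-P_{E_j})z_\star$. Then $|z_j|\le1$ and $|z_j-z_\star|\le\theta\sqrt{d+L^3}=1/L$. Hence $\Psi(Vz_j)$ is within $\delta/6+2C/L\le\delta/3$ of $\Psi(v^\circ)$. The point $m=z_j$, $M=z_jz_j^T$, $y_i=(\psi_l(v_i^Tz_j))_l$ satisfies (6). Every node on the path is therefore feasible. □

**Lemma A.2.** *The average in line 3 satisfies (6) for $(E_0,h_0,v^\circ)$. Moreover, $\Sigma$ vanishes on $E_0$ and $\Sigma\preceq(6/L)I$.*

*Proof.* Each solution on the path satisfies (6) for $(E_0,h_0,v^\circ)$, and this system is convex. In particular $\Sigma\succeq0$ and $P_{E_0}\Sigma P_{E_0}=0$, so $\Sigma$ vanishes on $E_0$.

We have $R_j\preceq(P_{E_{j+1}}-P_{E_j})+I/L$. Summing over the block and dividing by $L$ gives $\operatorname{avg}_jR_j\preceq(2/L)I$.

Let $h$ be the first $h_j$ in the block. The increments of $h_j$ are orthogonal, so $|h_j-h|^2=|h_j|^2-|h|^2\le1/L$. Therefore
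$$\begin{aligned}\Sigma&\preceq\Sigma+(m-h)(m-h)^T\\&=\operatorname{avg}_j\big[M_j-m_jm_j^T+(m_j-h)(m_j-h)^T\big]\\&\preceq\operatorname{avg}_j\big[2R_j+2(h_j-h)(h_j-h)^T\big]\preceq(6/L)I.\qquad\square\end{aligned}$$

Now define a model on $\Omega=[n]$. Let $U$ be the restriction of $V$ to $\mathcal P$, and let $\sigma_i^2=v_i^T\Sigma v_i/b_0^2$. Since $e_1\in\mathcal P$, the squared singular values of $U$ are 1 and at most $\lambda_2$. Since $\Sigma$ vanishes on $E_0$,
$$\|\sigma\|^2=\operatorname{tr}(\Lambda\Sigma)/b_0^2\le\lambda_{d+1}.$$
This is a $(\lambda_2,\lambda_{d+1})$-model. Let $N,Y$ be its values.

**Lemma A.3.** $Y\ge B-2\epsilon$.

*Proof.* By the definition of $\mathcal C$, for each $i$ there is a random variable whose mean, second moment and $\Psi$-value are arbitrarily close to $(v_i^Tm,v_i^TMv_i,y_i)$. An affine correction, arbitrarily small in $L^2$, makes its mean exactly $v_i^Tm$ and its variance exactly $b_0^2\sigma_i^2$.

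These variables give a standardized $\zeta$ for which $v=Vm+b_0\sigma\zeta$ satisfies $|\Psi(v)-\Psi(v^\circ)|_\infty\le\delta$. Also $\|v\|^2=\operatorname{tr}(\Lambda M)\le1$. Hence $F(v)\ge B-\epsilon$ by (F3). Finally $|m|^2+b_0^2\le1+L^{-1/2}$ and $B\le1$, so rescaling $(m,b_0)$ to the unit ball loses at most $\epsilon$. □

**Lemma A.4.** *With probability at least $1/2$, one draw in line 4 finds $x$ with $x^TAx\ge N-4\epsilon$.*

*Proof.* Let $a\in\mathcal P$ and $b$ attain $N$, and put $z=a+b\xi$. Then $\mathbb E|z|^2\le1$, and the covariance of $z$ is at most $\eta I$ with $\eta=6/\sqrt L$. Each entry $(Vz)_i$ has the law of $(Ua)_i+b\sigma_ig$. Thus
$$\mathbb E_\xi\Psi(Vz)=\Psi(Ua+b\sigma g).$$

The gradient of $z\mapsto\Psi_l(Vz)$ has norm at most $C(1+|z|)$. The Gaussian Poincaré inequality gives $\operatorname{Var}\Psi_l(Vz)\le4C^2\eta$ and $\operatorname{Var}|z|^2\le4\eta$. By Chebyshev's inequality, with probability at least $1/2$ we have $|z|^2\le1+\epsilon$ and $\Psi(Vz)$ is within $\delta$ of its mean.

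In that event $F(Vz)\ge N-\epsilon$. Normalizing $z$ loses at most $\epsilon$, and moving to the net loses at most $2\epsilon$. □

**Proof of Theorem 1.** Let $\rho=\rho(\lambda_2,\lambda_{d+1})$. By the four lemmas, with probability at least $1-1/n$,
$$x^TAx\ge N-4\epsilon\ge\rho Y-4\epsilon\ge\rho\,\mathsf{UB}-7\epsilon.$$
By Lemma A.1 and (F2), $\mathsf{UB}\ge\mathsf{OPT}\ge\kappa$. Running the algorithm with $\kappa\epsilon/7$ in place of $\epsilon$ gives the stated ratio. The algorithm solves a constant number of semidefinite systems and $O(\log n)$ rank-1 problems. ■

## B. Hardness of Approximation

**Lemma B.1.** *Fix $D$. From $W$ one can compute in polynomial time a real Euclidean space $H$ and subspaces $\mathcal T_j\subseteq\operatorname{Sym}^j(H)$, $1\le j\le D$, with these properties.*

- *In the Yes case, some unit $x\in H$ has $x^{\otimes j}\in\mathcal T_j$ for all $j$.*
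- *In the No case, every flattening of every $T\in\mathcal T_j$ has operator norm at most $\delta|T|$.*

*Proof.* Let $H$ be the real space of Hermitian matrices on $\mathbb C^\ell\otimes\mathbb C^\ell$, viewed inside $(\mathbb C^\ell)^{\otimes4}$. An orthonormal basis of $H$ is also one of that complex space. Hence the real tensor powers of $H$ embed isometrically in the complex tensor powers.

Let $\Pi_{r,s}$ apply $P_W$ to the first index of copy $r$ and the second index of copy $s$. Put $\mathcal T_1=H$. For $j\ge2$, let $\mathcal T_j$ consist of the symmetric tensors fixed by $\Pi_{1,2}$. By symmetry they are fixed by every $\Pi_{r,s}$ with $r\ne s$.

If $y_0\otimes z_0\in W$ with $y_0,z_0$ unit, take $x=y_0\otimes z_0\otimes\bar y_0\otimes\bar z_0$.

In the No case, let $y\in H^{\otimes r}$ and $z\in H^{\otimes(j-r)}$. Slice $y$ along its first index into vectors $y_\mu\in\mathbb C^\ell$, and slice $z$ along its second index into vectors $z_\nu$. Then
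$$|\Pi_{1,r+1}(y\otimes z)|^2=\sum_{\mu,\nu}|P_W(y_\mu\otimes z_\nu)|^2\le\delta^2|y|^2|z|^2.$$
Since $\Pi_{1,r+1}T=T$, we get $|\langle T,y\otimes z\rangle|\le\delta|T||y||z|$. □

**Lemma B.2.** *Let $\xi$ be standard Gaussian in $\mathbb R^q$, $q\ge2$, and let $Z=\arg\max_i\xi_i$. There are $\alpha_j\ge0$ with $\sum_{j\ge1}\alpha_j^2=1$ such that every $\zeta:[q]\to\mathbb R$ of mean 0 and variance 1 has an expansion*
$$\zeta(Z)=\sum_{j\ge1}\alpha_jI_j(Q_j)(\xi),\qquad|Q_j|=1.$$

*Proof.* The squared norm of the $j$th chaos component of $\zeta(Z)$ is a quadratic form in $\zeta$ that is invariant under permutations of $[q]$. Its matrix is therefore a combination of the identity and the all-ones matrix. On functions of mean zero it equals $\alpha_j^2\|\zeta\|^2$ for a constant $\alpha_j\ge0$. If $\alpha_j=0$, choose any unit $Q_j$. □

**Lemma B.3.** *Fix $K$. In time polynomial in $r$ one can construct a multiset $\mathcal X\subset\mathbb R^r$ such that, for standard Gaussian $\Gamma$ and every polynomial $P$ of degree at most $K$,*
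$$|\operatorname{avg}_{\mathcal X}P-\mathbb EP(\Gamma)|\le\|P(\Gamma)\|/K.$$

*Proof.* The Hermite expansion shows that the absolute values of the monomial coefficients of $P$ sum to at most $O_K(r^K)\|P(\Gamma)\|$. The uniform law on the $R$ points $\Phi^{-1}((i-\frac12)/R)$ matches the first $K$ Gaussian moments up to $O_K(R^{-1/2})$. Take $R\ge r$ to be a sufficiently large power of two, of size polynomial in $r$. Give the coordinates this law, $K$-wise independently, by evaluating a random polynomial of degree less than $K$ over $\mathbb F_R$. The sample space has $R^K$ points. □

**Proof of Theorem 2.** Write $\beta=f(2)$ and $\gamma=\lim f\le\beta$.

*Achievability.* The function $\rho$ is nonincreasing in both arguments, so Theorem 1 gives the ratio $\rho(\beta,f(d+1))-\epsilon$ on $\mathcal A_f$. For $\gamma'>\gamma$, multiplying $\sigma$ by $\sqrt{\gamma/\gamma'}$ turns a $(\beta,\gamma')$-model into a $(\beta,\gamma)$-model. This changes $\sqrt N$ and $\sqrt Y$ by at most $\sqrt{\gamma'}-\sqrt\gamma$. Since $N,Y\in[\kappa,1]$, we get $\rho(\beta,f(d+1))\to\rho(\beta,\gamma)$. Take $d$ large. Inputs with $n\le d$ are handled by a net in (4).

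*Parameters of the reduction.* If $\gamma=0$, then $\rho=1$ and there is no hardness to prove. Let $\gamma>0$, and choose a model with $N/Y<\rho+\epsilon/2$. After a slight shrinking, we may assume that $\|\sigma\|^2<\gamma$ and that the second squared singular value of $U$ is less than $\beta$.

Let $\eta>0$ be small. Choose $(a^*,b^*,\zeta)$ in (5) with value greater than $Y-\eta$. Each conditional law of $\zeta$ can be approximated, in quadratic Wasserstein distance $W_2$, by a uniform law on $q$ points with mean 0 and variance 1. By (F1), $F$ is continuous in $W_2$. We may therefore assume that $\zeta=\zeta_\omega(Z)$ with $Z$ uniform on $[q]$.

Lemma B.2 gives the weights $\alpha_j$ and the tensors $Q_{\omega,j}$. Fix $D$ so that truncating the expansion at degree $D$ loses less than $\eta$ in $F$. Finally, let $K$ be large, put $\delta=1/K$, and build (7) from Lemmas B.1 and B.3. For fixed parameters this takes polynomial time. Rounding $V$ to rationals changes all the quantities below by arbitrarily little.

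*The spectrum.* For Gaussian $\Gamma$, orthogonality of the chaoses gives
$$\|v_{a,T}\|^2=\|Ua\|^2+\|\sigma\|^2|T|^2.$$
By Lemma B.3 and hypercontractivity, passing to $\mathcal X$ changes this quadratic form by $O(1/K)$ in operator norm, uniformly in $W$. For large $K$, the strict inequalities above give $\lambda_2\le\beta\lambda_1$ and $\lambda_3\le\gamma\lambda_1$. So $A\in\mathcal A_f$.

*Yes case.* Take $a=a^*$ and $T_j=b^*\alpha_jx^{\otimes j}$, so that $|a|^2+|T|^2\le1$. Viewing $\Gamma$ as a matrix with $q$ columns,
$$I_j(x^{\otimes j}\otimes Q)(\Gamma)=I_j(Q)(\Gamma^Tx).$$
Thus $v_{a,T}$ is $Ua^*+b^*\sigma\zeta$, with $\zeta$ truncated at degree $D$ and evaluated at $\xi=\Gamma^Tx$.

As $K\to\infty$, every moment of $\Gamma^Tx$ under $\mathcal X$ tends to the corresponding standard Gaussian moment, uniformly in $x$ and in the dimension. By the method of moments, each fixed polynomial of $\Gamma^Tx$ converges in law and in second moment, hence in $W_2$. So $\mathsf{OPT}\ge Y-3\eta$ for large $K$.

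*No case.* We claim that $\mathsf{OPT}\le N+\eta$ for every No instance once $K$ is large. Otherwise there is a sequence of No instances with $K\to\infty$, and points with $|a|^2+|T|^2\le1$, such that $F(v_{a,T})>N+\eta$. Pass to a subsequence along which $a\to\bar a$ and $|T|\to\bar b$.

A flattening of $T_j\otimes Q_{\omega,j}$ is a Kronecker product of flattenings, so its operator norm is at most $1/K$. By Fact 2, for each $\omega$ and Gaussian $\Gamma$, the sum in (7) converges in all moments to $\mathcal N(0,\bar b^2)$. Each fixed power of that sum has bounded degree and bounded $L^2$ norm. By Lemma B.3, the same convergence therefore holds under $\mathcal X$.

It follows that $v_{a,T}$ converges in $W_2$ to $U\bar a+\bar b\sigma g$. The value of $F$ at this limit is at most $N$, a contradiction.

*Conclusion.* Since $Y\ge\kappa$, for small $\eta$ we have $(\rho+\epsilon)(Y-3\eta)>N+\eta$. An approximation with ratio $\rho+\epsilon$ would then distinguish the two cases of Fact 1. ■

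## C. Approximation Guarantees: Special Cases

Here $F$ is given by (3). For $y\le1/2$, put $t_y=\Phi^{-1}(1-y)$. Then
$$\mathbb E[g^2;\,g>t_y]=G(y),\qquad \mathbb E[g;\,g>t_y]=\varphi(t_y)\ge yt_y.$$
We abbreviate $G=G(c)$ and $t=t_c$.

**Lemma C.1.** *Let $u\in L^2(\Omega)$, let $\zeta$ be standardized, and let $a\ge0$ and $a^2+b^2\le1$. Then*
$$F(au+b\sigma\zeta)\le\max\{\|u_+\|^2,\|\sigma\|^2\},\tag{8}$$
$$F(au+b\sigma\zeta)\le F(u)+\|\sigma\|^2.\tag{9}$$
*For every $S\subseteq\Omega$,*
$$\mathbb E[u_+^2;S]\le\max\{1,\Pr(S)/c\}\,F(u),\qquad F(\sigma g)\ge G\|\sigma\|^2.\tag{10}$$
*For every $p:\Omega\to[0,1]$ with $\mathbb Ep\le c$,*
$$\sup_\zeta F(u+\sigma\zeta)\ge\mathbb E\big(u\sqrt p+\sigma\sqrt{1-p}\big)_+^2.\tag{11}$$

*Proof.* The left side of (8) is at most $\|au_++b\sigma\zeta\|^2=a^2\|u_+\|^2+b^2\|\sigma\|^2$. By (F1), its square root is also at most $a\sqrt{F(u)}+|b|\|\sigma\|$, and Cauchy–Schwarz gives (9).

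For (10), use in (3) the weights $\min\{1,c/\Pr(S)\}1_S$ and $1\{g>t_{\min(c,1/2)}\}$.

For (11), first suppose $0<p<1$. Let $\zeta$ equal $\sqrt{(1-p)/p}$ with conditional probability $p$, and $-\sqrt{p/(1-p)}$ otherwise. Use the weight $1\{\zeta>0\}$. The general case follows by continuity. □

Below, a *direction* of a model is a function $u=Ue$ with $|e|=1$. Our examples have $Ua=a_1u$ for a single $u$, so they are admissible for every $\beta$.

### C.1. Dense components

Take $\sigma\equiv\sqrt\gamma$, and let $u$ have unit norm and tend to a standard Gaussian in $W_2$. Then $N\to G$. Applying (11) with $p=0$ and $a=0$ gives $Y\ge\gamma$. Hence
$$\rho_c(\beta,\gamma)\le G/\gamma.\tag{12}$$

If $c=1$, then $N\ge\|u_+\|^2$ for every direction, and $N\ge1/2$. By (8), $Y\le\max\{N,\gamma\}$. Together with (12), this proves part 1 of Theorem 3.

If $c\ge1/2$, then (10) gives $N\ge\|u_+\|^2/2$ for every direction, and $N\ge\|\sigma\|^2/2$. By (8), $N\ge Y/2$. Together with (12), this proves part 3 for $c\ge1/2$.

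### C.2. Decay is necessary

If $\gamma=0$, then $N=Y$ in every model. Now let $c<1$ and $\gamma>0$, and take $u\equiv1$ and $\sigma\equiv\sqrt\gamma$. By (11) with $p\equiv c$, optimized over $(a,b)$, we have $Y\ge c+\gamma(1-c)$.

Let $v=a+b\sqrt\gamma g$ attain $N$, with $b\ge0$. Let $x$ be $v_+$ restricted to the upper $c$-tail of $g$ and normalized to unit norm. Put $\mu=\mathbb Ex\le\sqrt c$. The variable $x$ is nonzero and vanishes with positive probability, so it is not affine in $g$. Thus $(\mathbb Exg)^2<1-\mu^2$, and
$$N=(\mathbb Exv)^2\le\mu^2+\gamma(\mathbb Exg)^2<\mu^2+\gamma(1-\mu^2)\le Y.$$
So $\rho_c(\beta,\gamma)<1$. For $c\le1/2$, the same model has $N\le\mathbb E[1+\gamma g^2;\,g>t]=c+\gamma G$. This gives the upper bound in part 2.

In any model, apply (10) to the positive and negative parts of a direction of norm 1. Their supports are disjoint, so $1\le(1+1/c)N$. By (9),
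$$Y\le N+\gamma\le N\big(1+\gamma(1+c)/c\big).$$
This completes part 2.

### C.3. The exact ratio at small density

By (12), it suffices to show that $N\ge GY$ in every model when $c$ is small. All $o(1)$ terms refer to $c\to0$ and are uniform over models. The Mills ratio expansion gives, uniformly for $t^{-4}\le r\le t^4$,
$$t_{rc}^2=t^2-2\ln r+o(1),\qquad G(rc)=rc\,\big(t^2+2-2\ln r+o(1)\big).\tag{13}$$
Also, $c$ is smaller than every negative power of $t$.

Scale $U$ and $\sigma$ together so that $N=G$, and suppose that $Y>1$. By (10), $\|\sigma\|\le1$. By (8) and (9), some direction $u$ satisfies
$$\|u_+\|^2>1,\qquad\|\sigma\|^2>1-G.$$
The definition of $N$ gives
$$F(u)\le G,\qquad F(\sigma g+au)\le G(1+a^2)\quad\text{for all real }a.\tag{14}$$
We will contradict (14).

**Step 1: $\sigma$ is rarely small.** Let $\tau$ attain the minimum in (3) for $\sigma g$, and put
$$\Delta(\omega)=c\tau+\mathbb E_g(\sigma^2g_+^2-\tau)_+-G\sigma^2.$$
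Then $\mathbb E\Delta\le G(1-\|\sigma\|^2)\le G^2=o(c)$. Restricting the expectation to $g>t_y$ gives
$$\Delta\ge\sigma^2(G(y)-G)+(c-y)\tau.$$
With $y=c$, this shows $\Delta\ge0$. With $y=(1+h)c$ and $h=\pm\frac1{10}$, (13) and $\ln(1+h)\le h$ give
$$\Delta/c\ge h(\sigma^2t^2-\tau)-\big(\tfrac1{50}+o(1)\big)\sigma^2.$$

Average this with $h=\frac1{10}$. Since $\|\sigma\|^2t^2=t^2-o(1)$, we obtain $\tau\ge t^2-\frac15-o(1)$.

Now take $h=-\frac1{10}$ on the set $S=\{\sigma^2t^2<t^2-\frac12\}$. There $\Delta/c\ge\frac1{100}-o(1)$. By Markov's inequality, $\Pr(S)=O(G^2/c)=O(ct^4)$. By (10), $\mathbb E[u_+^2;S]=O(t^4G)=o(1)$.

**Step 2: truncation.** The set $\{u_+^2>G/c\}$ has measure less than $c$, because $F(u)\le G$. By (10), it contributes at most $G$ to $\|u_+\|^2$. Let
$$\Omega'=\{1/t\le u_+^2\le G/c\}\setminus S,\qquad\mu=\mathbb E[u^2;\Omega'].$$
Then $1-o(1)\le\mu\le G/c$. On $\Omega'$, put $r=u^2/\mu$. We have $\mathbb E[r;\Omega']=1$, $t^{-4}\le r\le t^4$, and $u\ge(1-o(1))\sqrt r$.

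**Step 3: choosing the support.** Let $a=\sqrt2/t$. The event $\{\omega\in\Omega',\ g>t_{cr(\omega)}\}$ has probability $c$, and $\sigma g+au$ is positive on it. Using (13) and $\sigma^2\ge1-1/(2t^2)$,
$$\begin{aligned}F(\sigma g+au)&\ge\mathbb E\big[\sigma^2G(cr)+2a\sigma u\,cr\,t_{cr};\ \Omega'\big]\\&\ge c\,\mathbb E\Big[r\Big(t^2+\tfrac32-2\ln r+(2\sqrt2-o(1))\sqrt r-o(1)\Big);\ \Omega'\Big].\end{aligned}$$
For $\lambda>0$, the minimum of $\lambda\sqrt r-2\ln r$ over $r>0$ is $4-4\ln(4/\lambda)$. At $\lambda=2\sqrt2$ this equals $4-2\ln2$. Hence
$$F(\sigma g+au)\ge c\big(t^2+\tfrac{11}2-2\ln2-o(1)\big).$$
On the other hand, $G(1+a^2)=c(t^2+4+o(1))$. Since $\frac{11}2-2\ln2>4.11$, this contradicts (14) for small $c$. Part 3 follows.

### C.4. Just below density one half

Let $c\uparrow1/2$, so that $t\downarrow0$. Then $1-2G=2\int_0^tx^2\varphi(x)\,dx=O(t^3)$. Define positive numbers by
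$$\sigma_2^2=\frac t8,\qquad\sigma_1^2=2G(1-\sigma_2^2),\qquad u_2^2=1+\frac t4,\qquad u_1=\frac{\varphi(t)\sigma_2u_2}{\varphi(0)\sigma_1}.$$
Then $u_1^2+cu_2^2=c+(\frac14+o(1))t$. This is at most $G=c+t\varphi(t)$ for small $t$, since $\varphi(0)>\frac14$.

Let $\nu=1/|\Omega|$ be small. At one point of $\Omega$, set $(u,\sigma)=(-u_1,\sigma_1)/\sqrt\nu$. At all other points, set $(u,\sigma)=(u_2,\sigma_2)$. For small $\nu$ we have $\|u\|>1\ge\|\sigma\|$, so this is a $(1,1)$-model up to scaling.

The function $y\mapsto\mathbb E(\sigma_1g-y)_+^2$ has second derivative at most 2. Therefore, for every real $a$,
$$\begin{aligned}F(\sigma g+au)&\le\mathbb E(\sigma_1g-au_1)_+^2+\mathbb E[(\sigma_2g+au_2)^2;\ g>t]\\&\le\big(\tfrac12\sigma_1^2-2a\varphi(0)\sigma_1u_1+a^2u_1^2\big)+\big(G\sigma_2^2+2a\varphi(t)\sigma_2u_2+ca^2u_2^2\big)\\&\le G(1+a^2).\end{aligned}$$
By homogeneity and continuity, $N\le G$.

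For $Y$, choose $a>0$ with $a^2u_2^2=\sigma_2^2c/(1-c)$, so that $a^2=(1+o(1))t/8$. Apply (11) to $au$, with $p=0$ at the special point and $p=c$ elsewhere. This gives
$$\begin{aligned}(1+a^2)Y&\ge\sigma_1^2+(1-\nu)(\sigma_2^2+a^2u_2^2)\\&=1+a^2+(1+o(1))\frac{t^2}{32}-O(t^3)-O(\nu).\end{aligned}$$
For small $t$, and then small $\nu$, we get $Y>1$. Hence $\rho_c(1,1)<G$. This proves part 4 and completes the proof of Theorem 3. ■
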